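# On Acceleration of Some Customized Proximal Point Algorithms by Dual Corrections Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma showed that four customized proximal point algorithms (PPA) for linearly constrained convex minimization can be relaxed by correcting only the dual variable, so that every primal iterate remains the exact output of its subproblem. The resulting methods converge, and their squared residual is $\mathcal O(1/t)$. We add to Ma's correction a weighted mean of the past constraint residuals, and leave the subproblems and their parameters unchanged. Assume that the Lagrangian has a saddle point, that the proximal matrix is positive semidefinite, and that the subproblems are well posed. We prove that the new methods converge and that their squared residual is $\mathcal O(1/t^2)$, with an explicit constant. For each fixed problem it is $o(1/t^2)$, and the objective error and constraint violation of the last iterate are $o(1/t)$. Neither smoothness nor strong convexity is used. Examples show that no dual correction gives a higher power of $1/t$, and that no prescribed sequence of relaxation factors in Ma's schemes improves the worst-case order $1/t$.

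**Keywords.** Convex minimization, Proximal point algorithm, Dual correction, Acceleration, Non-ergodic rate.

## 1 Introduction

We study the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $A\in\Re^{m\times n}$, $b\in\Re^m$, $\theta$ is closed, proper and convex, and $\mathcal X$ is a closed convex set meeting its domain. The saddle points of the Lagrangian $\theta(x)-\lambda^T(Ax-b)$ are the solutions of the variational inequality (VI)

$$w^*\in\Omega,\quad \theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge0,\quad\forall w\in\Omega,\tag{1.2}$$

with $u=x$, $w=(x,\lambda)$, $F(w)=(-A^T\lambda,\ Ax-b)$ and $\Omega=\mathcal X\times\Re^m$. We assume that its solution set $\Omega^*$ is nonempty.

Let $v$ denote the part of $w$ that is carried from one iteration to the next. A customized PPA computes from $v^k$ a predictor $\tilde w^k\in\Omega$ such that

$$\theta(u)-\theta(\tilde u^k)+(w-\tilde w^k)^TF(\tilde w^k)\ge(v-\tilde v^k)^TQ(v^k-\tilde v^k),\quad\forall w\in\Omega.\tag{1.3}$$

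The matrix $Q\succeq0$ is chosen to make the subproblems easy. The predictor solves (1.2) when $\|v^k-\tilde v^k\|_Q=0$, so we call this quantity the residual. Four instances of (1.3) concern us: the primal-dual hybrid gradient method (PDHG) [4, 9], the method C-PPA of [11], the linearized augmented Lagrangian method (L-ALM) [21], and the proximal alternating direction method of multipliers (ADMM) in the order of [3].

Relaxing all of $v$ may destroy the sparsity, low rank or membership in $\mathcal X$ of the primal iterate. For these four methods, Ma [15] therefore designed corrections

$$v^{k+1}=v^k-M(v^k-\tilde v^k)\tag{1.4}$$

that keep $u^{k+1}=\tilde u^k$. The matrix $M$ depends on a relaxation factor $\gamma$. For $\gamma\in(0,2)$, $Q\succ0$ and $H=QM^{-1}$, the main results of [15] are the convergence of $\{v^k\}$, the bound

$$\|v^t-v^{t+1}\|_H^2\le\frac{c}{t+1}\|v^0-v^*\|_H^2,\tag{1.5}$$

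and an $\mathcal O(1/t)$ bound on the VI gap of the averaged predictor.

Later work on the dual step enlarged the admissible parameters [7, 1, 20] without changing the order in (1.5). For unaccelerated splitting methods, the squared residual is known to be $o(1/t)$ on each fixed problem [5], and the worst-case order $1/t$ is sharp for the general PPA [6].

Faster rates have been obtained in three ways.

- Anchoring or inertia applied to the whole vector $v$ gives a squared residual of order $1/t^2$ [14, 12], which is optimal for general fixed-point methods [16]. Boţ and Nguyen [2] obtained $o(1/t^2)$ together with convergence of the iterates. See [18, 22] for preconditioned and majorized ADMM. In these methods the center of the primal proximal term is a combination of all earlier outputs, which is what (1.4) was designed to avoid.
- The methods of [13, 19, 17] have objective and feasibility errors $\mathcal O(1/t)$. They extrapolate or average the primal variable, and some of them also increase the penalty parameter.
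- When the subproblems have no primal proximal term, a single dual vector determines the iteration and can be accelerated directly. For the exact augmented Lagrangian method, see [8].

This leaves the question of whether the order $1/t^2$ can be reached under Ma's restriction when a primal proximal term is present. We show that it can. Let $e^k$ be the constraint residual of $u^k$, and let $\beta$ be the penalty parameter. For PDHG and C-PPA, $\beta=1/s$ in the notation of [15].

> **Customized PPA with an accelerated dual correction.** Fix $\gamma\in(0,2]$ and $a\ge5$, and set $\bar e^0=0$.
>
> 1. Prediction. Compute $\tilde w^k$ from (1.3) and set $u^{k+1}=\tilde u^k$.
> 2. Correction. Let $\hat\lambda^{k+1}$ be the multiplier given by (1.4), and set
>
> $$\bar e^{k+1}=\frac{k\bar e^k+(a+1)e^{k+1}}{k+a+1},\qquad \lambda^{k+1}=\hat\lambda^{k+1}+\frac{\gamma\beta}{2}\bar e^{k+1}.\tag{1.6}$$

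The additional cost is one vector in $\Re^m$. Under Assumption 3.1 below, which requires a saddle point, $Q\succeq0$ and well-posed subproblems, we prove that $\{v^k\}$ converges and that

$$\max\Big\{\|v^t-v^{t+1}\|_H^2,\ \frac\gamma2\|v^t-\tilde v^t\|_Q^2\Big\}\le\frac{12a}{(t+1)(t+a+1)}\|v^0-v^*\|_H^2.\tag{1.7}$$

The left side is also $o(1/t^2)$. Moreover, the $\mathcal O(1/t)$ gap bound for the averaged predictor is replaced by an $o(1/t)$ bound for the last predictor.

The coefficients in (1.6) are not new. After a change of variables, (1.6) is the recursion of [2] applied to the dual block alone. A multiplier shifted by an averaged residual also appears in [17], where the guarantee concerns the averaged primal point. What is new, to our knowledge, is that the primal block attains the accelerated rate with no correction of its own.

This does not follow from monotonicity. If $\partial\theta$ is replaced by a general monotone operator and $A=0$, the primal sequence is that of the plain PPA, whose order is $1/t$. Our proof therefore supplements the usual VI estimates with an inequality for the values of the augmented Lagrangian (Lemma 4.4).

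Sections 2 and 3 state the four methods and bring them to a common form. Section 4 proves convergence, Section 5 gives the rates, and Section 6 gives lower bounds. Section 7 concludes.

## 2 Accelerated customized PPA

In this section $r,\beta>0$ satisfy $r\ge\beta\|A^TA\|$, and we write

$$e^k=Ax^k-b,\qquad D=rI-\beta A^TA\succeq0,\qquad \mathrm{Prox}(z)=\arg\min\Big\{\theta(x)+\frac r2\|x-z\|^2\ \Big|\ x\in\mathcal X\Big\}.$$

For each method, the matrices computed in [15, Section 2] have the form

$$Q=\begin{pmatrix}D+\varsigma^2\beta A^TA&-\varsigma A^T\\-\varsigma A&\frac1\beta I\end{pmatrix},\qquad H=\begin{pmatrix}D+\frac{\varsigma^2\beta}{\gamma}A^TA&-\frac\varsigma\gamma A^T\\-\frac\varsigma\gamma A&\frac1{\gamma\beta}I\end{pmatrix}\tag{2.1}$$

with $\varsigma\in\{-1,0,1\}$. Both become block diagonal in the variables $(x,\zeta)$, where

$$\zeta=\lambda-\varsigma\beta(Ax-b).\tag{2.2}$$

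### 2.1 Accelerated PDHG

Here $\varsigma=-1$ and $\tilde\lambda^k=\lambda^k-\beta(2e^{k+1}-e^k)$. The method reads

$$\begin{cases}x^{k+1}=\mathrm{Prox}\big(x^k+\frac1rA^T\lambda^k\big),\\ \lambda^{k+1}=\lambda^k-\beta(e^{k+1}-e^k)-\gamma\beta\big(e^{k+1}-\frac12\bar e^{k+1}\big).\end{cases}\tag{2.3}$$

### 2.2 Accelerated C-PPA

Here $\varsigma=1$ and $\tilde\lambda^k=\lambda^k-\beta e^k$. The method reads

$$\begin{cases}x^{k+1}=\mathrm{Prox}\big(x^k+\frac1rA^T(\lambda^k-2\beta e^k)\big),\\ \lambda^{k+1}=\lambda^k+\beta(e^{k+1}-e^k)-\gamma\beta\big(e^{k+1}-\frac12\bar e^{k+1}\big).\end{cases}\tag{2.4}$$

### 2.3 Accelerated linearized ALM

Here $\varsigma=0$ and $\tilde\lambda^k=\lambda^k-\beta e^{k+1}$. The method reads

$$\begin{cases}x^{k+1}=\mathrm{Prox}\big(x^k+\frac1rA^T(\lambda^k-\beta e^k)\big),\\ \lambda^{k+1}=\lambda^k-\gamma\beta\big(e^{k+1}-\frac12\bar e^{k+1}\big).\end{cases}\tag{2.5}$$

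Deleting $\bar e^{k+1}$ from (2.3)–(2.5) gives the schemes of [15]. Substituting (2.2) turns both (2.3) and (2.4) into (2.5), with $\zeta$ in place of $\lambda$.

**Remark 2.1.** The argument of Prox is always the last primal iterate plus an element of the range of $A^T$. In matrix completion it is the last thresholded matrix plus a matrix supported on the observed entries. This is the form that partial singular value decompositions exploit.

## 3 Accelerated ADMM for the separable case

We turn to the two-block problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{3.1}$$

where each block is as in (1.1). Its VI is (1.2) with $u=(x,y)$, $\theta(u)=\theta_1(x)+\theta_2(y)$, $w=(x,y,\lambda)$, $\Omega=\mathcal X\times\mathcal Y\times\Re^m$ and $F(w)=(-A^T\lambda,\,-B^T\lambda,\,Ax+By-b)$.

With $v=(y,\lambda)$ and $e^k=Ax^k+By^k-b$, the method is

$$\begin{cases}x^{k+1}\in\arg\min_{x\in\mathcal X}\big\{\theta_1(x)-(\lambda^k)^TAx+\frac\beta2\|Ax+By^k-b\|^2\big\},\\ \tilde\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b),\\ y^{k+1}=\arg\min_{y\in\mathcal Y}\big\{\theta_2(y)-(\tilde\lambda^k)^TBy+\frac\beta2\|Ax^{k+1}+By-b\|^2+\frac12\|y-y^k\|_D^2\big\},\\ \lambda^{k+1}=\tilde\lambda^k-(\gamma-1)\beta e^{k+1}+\frac{\gamma\beta}2\bar e^{k+1}.\end{cases}\tag{3.2}$$

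Its matrices $Q$ and $H$ are given by (2.1) with $\varsigma=1$ and $B$ in place of $A$ [15, Section 3]. Accordingly we set $\zeta=\lambda-\beta(By-b)$.

From now on we regard (1.1) as the case of (3.1) in which the first block is absent. That is, we rename its $(x,A,\theta,\mathcal X)$ as $(y,B,\theta_2,\mathcal Y)$ and take $A=0$, $\theta_1=0$, $\mathcal X=\{0\}$.

**Assumption 3.1.**

- (i) $\Omega^*\ne\emptyset$.
- (ii) $\beta>0$, $\gamma\in(0,2]$ and $a\ge5$.
- (iii) $D\succeq0$ and $D+\beta B^TB\succ0$.
- (iv) The $x$-subproblem in (3.2) has a solution for every $(y^k,\lambda^k)$.

Conditions (iii) and (iv) hold automatically for the methods of Section 2. Condition (iii) is weaker than $Q\succ0$, so $\|\cdot\|_Q$ and $\|\cdot\|_H$ may be seminorms.

**Lemma 3.2.** *For each of the four methods and $k\ge1$, put $p^k=\zeta^{k-1}-\beta Ax^k$ and $d^k=y^k-y^{k-1}$. Then*

$$\theta_1(x)-\theta_1(x^k)\ge(p^k)^TA(x-x^k),\quad\forall x\in\mathcal X,\tag{3.3a}$$

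$$\theta_2(y)-\theta_2(y^k)\ge(p^k-\beta e^k)^TB(y-y^k)-(d^k)^TD(y-y^k),\quad\forall y\in\mathcal Y,\tag{3.3b}$$

$$\zeta^k=\zeta^{k-1}-\gamma\beta\big(e^k-\tfrac12\bar e^k\big).\tag{3.3c}$$

*Moreover, $\zeta^*=\lambda^*+\beta Ax^*$ at every saddle point, and*

$$\|v-v'\|_H^2=\|y-y'\|_D^2+\frac{\|\zeta-\zeta'\|^2}{\gamma\beta},\qquad \|v^{k-1}-\tilde v^{k-1}\|_Q^2=\|d^k\|_D^2+\beta\|e^k\|^2.\tag{3.4}$$

*Proof.* For (3.2) we have $p^k=\tilde\lambda^{k-1}$, so (3.3a) and (3.3b) are the optimality conditions of the two subproblems. Subtracting $\beta(By^k-b)$ from the formula for $\lambda^k$ gives (3.3c).

For the methods of Section 2 we have $p^k=\zeta^{k-1}$. Then (3.3a) is trivial, and (3.3b) and (3.3c) restate (2.5).

In all four cases the $\zeta$-coordinate of $\tilde v^{k-1}$ is $\zeta^{k-1}-\beta e^k$. Completing the squares in (2.1) now gives (3.4). The formula for $\zeta^*$ follows from $Ax^*+By^*=b$. □

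**Remark 3.3.** If $D=0$, the iteration depends on $\zeta$ alone, and (3.3c) is the method of [2] for the nonexpansive map $\zeta^{k-1}\mapsto\zeta^{k-1}-\gamma\beta e^k$. The accelerated order is known in that case. Our concern is $D\ne0$.

## 4 Global convergence

Assumption 3.1 is in force in Sections 4 and 5. We make two normalizations.

First, multiply $(A,B,b)$ by $\sqrt{\gamma\beta}$, divide the multipliers by $\sqrt{\gamma\beta}$, and replace $\beta$ by $1/\gamma$. This preserves (3.3), the primal iterates and the quantities in (3.4). We may thus assume

$$\gamma\beta=1,\qquad\beta\ge\tfrac12.$$

Second, fix $w^*\in\Omega^*$ and translate it to the origin. In doing so, replace $\theta_1(x)$ by $\theta_1(x^*+x)-\theta_1(x^*)-(\lambda^*)^TAx$, and treat $\theta_2$ in the same way. Relations (3.3) persist, and $e^k,\bar e^k,d^k$ do not change. Now $b=0$, $\theta_1(0)=\theta_2(0)=0$, and both functions are nonnegative on their sets.

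For $k\ge1$ we use the notation

$$j=k-1,\qquad\tau=\frac{j}{j+a+1},\qquad g_k=\theta(u^k)\ge0,\qquad\delta_k=\|d^k\|_D^2,\qquad h^k=e^k-\bar e^{k-1}.$$

For $k\ge0$ we also put

$$T_k=k(k+a),\qquad\eta^k=\zeta^k+\frac{k}{2a}\bar e^k,\qquad\nu=\frac{a-1}{2a}\in\Big[\frac25,\frac12\Big).$$

By (1.6), $(k+a)\bar e^k=j\bar e^{k-1}+(a+1)e^k$. Together with (3.3c) this gives

$$e^k-\bar e^k=\tau h^k,\qquad\eta^k=\eta^{k-1}-\nu e^k.\tag{4.1}$$

The first block enters the analysis through the Moreau envelope

$$\psi(\zeta)=\min_{x\in\mathcal X}\big\{\beta\theta_1(x)+\tfrac12\|\beta Ax-\zeta\|^2\big\}.$$

The minimum is attained by Assumption 3.1(iv). For the methods of Section 2, $\psi(\zeta)=\frac12\|\zeta\|^2$.

**Lemma 4.1.** *The function $\psi$ is convex and differentiable, with $0\le\psi(\zeta)\le\frac12\|\zeta\|^2$, $\nabla\psi(0)=0$ and $p^k=\nabla\psi(\zeta^{k-1})$. The difference $G=\nabla\psi(\zeta)-\nabla\psi(\zeta')$ satisfies*

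$$\|G\|^2\le G^T(\zeta-\zeta').\tag{4.2}$$

*If $\zeta-\zeta'=cz$ with $c\ge0$, then*

$$G^Te\le\frac c4\|z+e\|^2,\quad\forall e\in\Re^m.\tag{4.3}$$

*Proof.* The function $\psi$ is a partial minimum of a jointly convex function, hence convex. Its bounds follow from $\theta_1\ge\theta_1(0)=0$.

Let $x$ attain the minimum at $\zeta$, and let $p=\zeta-\beta Ax$. Then

$$\psi(\zeta')\le\psi(\zeta)+p^T(\zeta'-\zeta)+\tfrac12\|\zeta'-\zeta\|^2,\quad\forall\zeta'.$$

Hence $p$ is the only subgradient at $\zeta$, and $\nabla\psi(\zeta)=p$. The optimality condition for $x$ has the form (3.3a), which identifies $p^k$. Adding these conditions at $\zeta$ and $\zeta'$ gives (4.2).

For $c>0$, (4.2) yields $G^Te\le G^T(z+e)-\|G\|^2/c\le\frac c4\|z+e\|^2$. For $c=0$ we have $G=0$. □

The next lemma is the usual distance estimate, written for $\eta^k$ in place of $\zeta^k$.

**Lemma 4.2.** *Let $W_k=\|y^k\|_D^2+\frac1\nu\|\eta^k\|^2$. For $k\ge1$,*

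$$W_k-W_{k-1}\le-2g_k-\delta_k-(2\beta-\nu)\|e^k\|^2-\frac ja(e^k)^T(e^k-h^k).\tag{4.4}$$

*Proof.* Add (3.3a) and (3.3b) at $u=0$, and use $p^k-\beta By^k=\zeta^{k-1}-\beta e^k$. This gives

$$g_k\le(\zeta^{k-1})^Te^k-\beta\|e^k\|^2-(d^k)^TDy^k.\tag{4.5}$$

We have $2(d^k)^TDy^k=\|y^k\|_D^2-\|y^{k-1}\|_D^2+\delta_k$. Since $\zeta^{k-1}=\eta^{k-1}-\frac j{2a}(e^k-h^k)$, (4.1) also gives

$$2(\zeta^{k-1})^Te^k=\frac1\nu\big(\|\eta^{k-1}\|^2-\|\eta^k\|^2\big)+\nu\|e^k\|^2-\frac ja(e^k)^T(e^k-h^k).$$

Substituting these two identities in (4.5) proves (4.4). □

As in [10, 15], comparing two consecutive iterations produces a monotone quantity. Here it is

$$\rho_k=\delta_k+\tfrac12\|e^k\|^2+\tfrac12\|e^k-\bar e^k\|^2=\delta_k+\big\|e^k-\tfrac12\bar e^k\big\|^2+\tfrac14\|\bar e^k\|^2.\tag{4.6}$$

**Lemma 4.3.** *The sequence $\{\rho_k\}_{k\ge1}$ is nonincreasing. With the convention $T_0\rho_0=0$, for $k\ge1$,*

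$$T_k\rho_k-T_{k-1}\rho_{k-1}\le(2j+a+1)\big(\delta_k+\tfrac12\|e^k\|^2\big)-\frac{aj}2(1+\tau)\|h^k\|^2.\tag{4.7}$$

*Proof.* For $k=1$, (4.7) is an equality. Let $k\ge2$, and put $z=\zeta^{k-1}-\zeta^{k-2}=\frac12\bar e^{k-1}-e^{k-1}$ and $q=e^k-e^{k-1}$. Take (3.3a) and (3.3b) at index $k$ with $u=u^{k-1}$, and at index $k-1$ with $u=u^k$. Their sum is

$$z^Tq-\beta\|q\|^2\ge(d^k)^TD(d^k-d^{k-1})\ge\tfrac12(\delta_k-\delta_{k-1}).$$

Since $2\beta\ge1$, it follows that

$$\delta_k-\delta_{k-1}\le\|z\|^2-\|z-q\|^2=\big\|e^{k-1}-\tfrac12\bar e^{k-1}\big\|^2-\big\|e^k-\tfrac12\bar e^{k-1}\big\|^2.$$

After rearranging and adding $\frac14\|\bar e^{k-1}\|^2$ to both sides, this reads

$$\delta_k+\tfrac12\|e^k\|^2+\tfrac12\|h^k\|^2\le\rho_{k-1}.\tag{4.8}$$

By (4.1), $\rho_k=\delta_k+\frac12\|e^k\|^2+\frac12\tau^2\|h^k\|^2$, so $\rho_k\le\rho_{k-1}$. To obtain (4.7), multiply (4.8) by $T_{k-1}$ and use

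$$T_k-T_{k-1}=2j+a+1,\qquad T_{k-1}-\tau^2T_k=aj(1+\tau).\qquad\square$$

The obstacle in (4.7) is the term $2j\delta_k$. The primal variable receives no correction that could absorb it. We cancel it using the decrease of the augmented Lagrangian in the primal step. For $k\ge1$ define

$$L_k=g_k-(p^k)^Te^k+\frac\beta2\|e^k\|^2,\qquad C_k=\frac34\|e^k\|^2+\frac14\|e^k-\bar e^k\|^2,$$

$$J_k=k(L_k+C_k)-\frac1\nu\psi(\eta^k),$$

and let $J_0=-\frac1\nu\psi(\eta^0)$.

**Lemma 4.4.** *For $k\ge1$,*

$$L_{k+1}+\delta_{k+1}\le L_k+C_k,\tag{4.9}$$

$$\begin{aligned}2(J_k-J_{k-1})\le{}&2g_k-2j\delta_k+\Big(\beta+\frac{3(j+1)}2\Big)\|e^k\|^2\\&+\frac ja(e^k)^T(e^k-h^k)+j\Big(\frac\tau2+\frac1{4a}\Big)\|h^k\|^2,\end{aligned}\tag{4.10}$$

$$2J_k\ge2kg_k-\tfrac1{10}T_k\rho_k-11W_k.\tag{4.11}$$

*Proof.* Put $X=\beta A(x^{k+1}-x^k)$, $P=p^{k+1}-p^k$ and $q=e^{k+1}-e^k$. Then

$$X+P=\zeta^k-\zeta^{k-1}=\tfrac12\bar e^k-e^k,$$

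and $X^TP\ge0$ by (4.2). Add (3.3a) and (3.3b) at index $k+1$ with $u=u^k$. Since $\beta Bd^{k+1}=\beta q-X$, we get

$$g_{k+1}-g_k\le(p^{k+1})^Tq-(e^{k+1})^T(\beta q-X)-\delta_{k+1}.$$

By the definition of $L_k$ and the bound $\beta\ge\frac12$,

$$L_{k+1}-L_k+\delta_{k+1}\le(e^k)^T(X-P)+q^TX-\frac\beta2\|q\|^2\le(e^k)^T(X-P)+\|X\|^2.$$

Also, $C_k=\|e^k\|^2+(e^k)^T(X+P)+\|X+P\|^2$. The right side of the last display therefore equals $C_k-\|e^k+P\|^2-2X^TP$, which is at most $C_k$. This proves (4.9).

Next, multiply (4.9) at index $k-1$ by $j$; for $k=1$ this step is not needed. We obtain

$$J_k-J_{k-1}\le L_k+kC_k-j\delta_k-\frac1\nu\big(\psi(\eta^k)-\psi(\eta^{k-1})\big).$$

By convexity and (4.1), the last term, taken with its sign, is at most $\nabla\psi(\eta^{k-1})^Te^k$. Since $\eta^{k-1}-\zeta^{k-1}=\frac j{2a}(e^k-h^k)$, (4.3) gives

$$\big(\nabla\psi(\eta^{k-1})-p^k\big)^Te^k\le\frac j{8a}\|2e^k-h^k\|^2=\frac j{2a}(e^k)^T(e^k-h^k)+\frac j{8a}\|h^k\|^2.$$

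Moreover $k\tau\le j$, so $kC_k\le\frac34(j+1)\|e^k\|^2+\frac14j\tau\|h^k\|^2$. These estimates together prove (4.10).

Finally, $(\eta^k+e^k)-\zeta^{k-1}=\frac{k+a}{2a}\bar e^k$. Apply (4.3) with $e=-e^k$, and use $\|\nabla\psi(\zeta)\|\le\|\zeta\|$, to get

$$(p^k)^Te^k\le\|\eta^k\|\|e^k\|+\|e^k\|^2+\frac{k+a}{8a}\|e^k-\bar e^k\|^2.$$

Because $\frac\beta2+\frac34\ge1$ and $\psi(\eta^k)\le\frac12\|\eta^k\|^2$, it follows that

$$2J_k\ge2kg_k-2k\|\eta^k\|\|e^k\|-\frac{T_k}{4a}\|e^k-\bar e^k\|^2-\frac1\nu\|\eta^k\|^2.$$

Now (4.11) follows from $2k\|\eta^k\|\|e^k\|\le\frac{T_k}{20}\|e^k\|^2+20\|\eta^k\|^2$, together with $4a\ge20$ and $20\le10/\nu$. □

Lemmas 4.2–4.4 combine into a contraction inequality.

**Theorem 4.5.** *Let $\Phi_k=T_k\rho_k+2J_k+4aW_k$. Then $\Phi_0\le10a\|v^0-v^*\|_H^2$, and for $k\ge1$,*

$$\Phi_k\le\Phi_{k-1}-g_k-\delta_k-\tfrac3{10}\big(k\|e^k\|^2+(k-1)\|h^k\|^2\big),\tag{4.12}$$

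$$\Phi_k\ge\tfrac9{10}T_k\rho_k+2kg_k+9W_k.\tag{4.13}$$

*Proof.* The bound on $\Phi_0$ follows from $J_0\le0$, $\eta^0=\zeta^0$, $1/\nu\le\frac52$ and (3.4). Inequality (4.13) follows from (4.11) and $4a\ge20$.

For (4.12), add (4.7), (4.10) and $4a$ times (4.4). Since $4a\nu=2(a-1)$, the sum is

$$\begin{aligned}\Phi_k-\Phi_{k-1}\le{}&-(8a-2)g_k-(3a-1)\delta_k\\&-\Big[\Big(\frac32-\frac1a\Big)j+(8a-1)\beta-\frac{5a}2\Big]\|e^k\|^2\\&+\Big(4-\frac1a\Big)j\,(e^k)^Th^k-j\Big[\frac a2-\frac1{4a}+\frac{a-1}2\tau\Big]\|h^k\|^2.\end{aligned}$$

The cross term is at most

$$4j\|e^k\|\|h^k\|\le(j+a+1)\|e^k\|^2+4j\tau\|h^k\|^2.$$

Insert this bound and use $\beta\ge\frac12$, $a\ge5$ and $0\le\tau<1$. The coefficient of $-\|e^k\|^2$ is then at least

$$\Big(\frac12-\frac1a\Big)j+\frac{a-3}2\ge\frac3{10}j+1.$$

The coefficient of $-j\|h^k\|^2$ is

$$\frac a2-\frac1{4a}+\frac{a-9}2\tau\ge\frac{49}{20}-2>\frac3{10}.$$

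This proves (4.12). □

**Lemma 4.6.** *We have $\sum_kk\rho_k<\infty$. Moreover, $k^2\rho_k\to0$, $kg_k\to0$ and $k(L_k+C_k)\to0$.*

*Proof.* By Theorem 4.5, the sequences $T_k\rho_k$ and $W_k$ are bounded, and

$$\sum_k\big(g_k+\delta_k+k\|e^k\|^2+(k-1)\|h^k\|^2\big)<\infty.$$

Hence all terms on the right of (4.10) other than $-2j\delta_k$ are absolutely summable. By (4.11), $J_k$ is bounded below. Summing (4.10) therefore gives $\sum_kk\delta_k<\infty$.

Since $k\|e^k-\bar e^k\|^2\le(k-1)\|h^k\|^2$, we conclude that $\sum_kk\rho_k<\infty$. By monotonicity,

$$\frac{k^2}4\rho_k\le\sum_{k/2\le i\le k}i\rho_i\to0.$$

In particular $ke^k\to0$ and $k\bar e^k\to0$. Thus $\zeta^k-\eta^k\to0$, so $\{\zeta^k\}$ and $\{p^k\}$ are bounded. By (4.5),

$$0\le g_k\le\|\zeta^{k-1}\|\|e^k\|+\|y^k\|_D\sqrt{\delta_k}=o(1/k).$$

The last assertion now follows from the definitions of $L_k$ and $C_k$. □

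**Theorem 4.7.** *Under Assumption 3.1, for each of the methods (2.3), (2.4), (2.5), (3.2) and every starting point, there is $w^\infty\in\Omega^*$ such that $v^k\to v^\infty$.*

*Proof.* The sequences $\zeta^k$ and $\beta Ax^k=\zeta^{k-1}-\nabla\psi(\zeta^{k-1})$ are bounded. So are $By^k=e^k-Ax^k$ and $\|y^k\|_D$. By Assumption 3.1(iii), $\{y^k\}$ is bounded.

Take a subsequence along which $(y^k,\zeta^k)\to(y^\infty,\zeta^\infty)$. Let $x^\infty$ attain the minimum defining $\psi(\zeta^\infty)$, and put

$$\lambda^\infty=\nabla\psi(\zeta^\infty)=\zeta^\infty-\beta Ax^\infty.$$

Since $\zeta^k-\zeta^{k-1}\to0$, along the subsequence we have $p^k\to\lambda^\infty$ and $Ax^k\to Ax^\infty$. As $e^k\to0$, the point $(x^\infty,y^\infty)$ is feasible.

By its optimality condition, $x^\infty$ minimizes $\theta_1(x)-(\lambda^\infty)^TAx$ over $\mathcal X$. Passing to the limit in (3.3b), with $Dd^k\to0$ and $\theta_2$ lower semicontinuous, shows that $y^\infty$ minimizes $\theta_2(y)-(\lambda^\infty)^TBy$ over $\mathcal Y$. Hence $w^\infty=(x^\infty,y^\infty,\lambda^\infty)\in\Omega^*$, and its $\zeta$-coordinate is $\zeta^\infty$.

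Now carry out the normalization with $w^*=w^\infty$. Then $W_k\to0$ along the subsequence. Since $\psi\ge0$, Lemma 4.6 gives $\Phi_k\le4aW_k+o(1)$. The sequence $\Phi_k$ is nonnegative and nonincreasing, so it tends to zero.

By (4.13), $W_k\to0$ along the whole sequence. This gives in turn $\zeta^k\to0$, $Ax^k\to0$ and $By^k\to0$. Together with $\|y^k\|_D\to0$, it follows that $y^k\to0$. The definition of $\zeta$ then gives $\lambda^k\to0$. □

## 5 Convergence rate

We now return to the original variables. Fix $w^*\in\Omega^*$ and let $R=\|v^0-v^*\|_H$.

### 5.1 Worst-case rate of the residual

**Theorem 5.1.** *Under Assumption 3.1, each of the methods (2.3), (2.4), (2.5), (3.2) satisfies*

$$\max\Big\{\|v^t-v^{t+1}\|_H^2,\ \frac\gamma2\|v^t-\tilde v^t\|_Q^2\Big\}\le\frac{12aR^2}{(t+1)(t+a+1)},\quad\forall t\ge0.\tag{5.1}$$

*For each fixed problem and starting point, the left side is $o(1/t^2)$, and it remains summable after multiplication by $t$.*

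*Proof.* Let $k=t+1$. In the normalized variables, (3.3c), (3.4) and (4.6) give

$$\|v^t-v^{t+1}\|_H^2=\delta_k+\big\|e^k-\tfrac12\bar e^k\big\|^2\le\rho_k,$$

$$\frac\gamma2\|v^t-\tilde v^t\|_Q^2=\frac\gamma2\delta_k+\frac12\|e^k\|^2\le\rho_k.$$

By Theorem 4.5, $T_k\rho_k\le\frac{100}9aR^2\le12aR^2$. The remaining assertions follow from Lemma 4.6. □

For $a=5$, the right side of (5.1) is $60R^2/((t+1)(t+6))$.

### 5.2 Objective value, feasibility and gap without averaging

**Theorem 5.2.** *Under Assumption 3.1, each of the four methods satisfies, for $t\ge1$,*

$$\|e^t\|\le\sqrt{\frac{24a}{\gamma\beta}}\,\frac Rt,\qquad|\theta(u^t)-\theta(u^*)|\le\frac{5aR^2}t+\|\lambda^*\|\|e^t\|.\tag{5.2}$$

*For every $w\in\Omega$,*

$$\theta(\tilde u^t)-\theta(u)+(\tilde w^t-w)^TF(w)\le\sqrt{\frac{24a}\gamma}\,\frac{R\,\|v-\tilde v^t\|_Q}{t+1},\tag{5.3}$$

*and $\|\tilde v^t\|_Q$ is bounded.*

*For each fixed problem and starting point, the left sides of (5.2) are $o(1/t)$. The left side of (5.3) is at most $o(1/t)$, uniformly for $w$ in bounded subsets of $\Omega$.*

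*Proof.* In the original variables,

$$\tfrac{\gamma\beta}2\|e^t\|^2\le\rho_t,\qquad g_t=\theta(u^t)-\theta(u^*)-(\lambda^*)^Te^t.$$

Theorem 4.5 gives $\rho_t\le12aR^2/t^2$ and $0\le2tg_t\le10aR^2$. This proves (5.2).

The linear part of $F$ is skew-symmetric, so $(w-\tilde w^t)^TF(\tilde w^t)=(w-\tilde w^t)^TF(w)$. By (1.3), the left side of (5.3) is at most $\|v-\tilde v^t\|_Q\|v^t-\tilde v^t\|_Q$. Now (5.3) follows from Theorem 5.1, and the boundedness of $\|\tilde v^t\|_Q$ from Theorems 4.7 and 5.1. The $o(1/t)$ statements follow from Lemma 4.6. □

## 6 Lower bounds

In this section we use the notation of (1.1) and Section 2. The first result shows that the exponent in Theorem 5.1 cannot be improved by any treatment of the multiplier.

**Theorem 6.1.** *Let $r\ge\beta>0$. Consider a method that takes the primal step of (2.3), (2.4) or (2.5) and chooses $\lambda^{k+1}$ by an arbitrary rule.*

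*(i) For each $t\ge0$, there are a problem with $\|A\|=1$ and a starting point such that*

$$\|v^t-\tilde v^t\|_Q^2\ge\frac{\|v^0-v^*\|_H^2}{(t+1)^2}>0.$$

*(ii) For each $\epsilon>0$, there are a problem with $\|A\|=1$ and a starting point such that $t^{2+\epsilon}\|v^t-\tilde v^t\|_Q^2\to\infty$.*

*In both cases the problem has a unique saddle point.*

*Proof.* Take $\mathcal X=\Re^2$, $A=(0,1)$, $b=0$, $x^0=(1,0)$ and $\lambda^0=0$. Let $\theta$ depend only on $x_1$ and be minimized only at $x_1=0$. Then $v^*=0$ and $\|v^0-v^*\|_H^2=r$. The first coordinates $\xi_k=x_1^k$ do not depend on the multipliers, and (3.4) gives

$$\|v^t-\tilde v^t\|_Q^2\ge r(\xi_t-\xi_{t+1})^2.$$

For (i), take $\theta(x)=r|x_1|/(t+1)$. Then $\xi_k=1-k/(t+1)$ for $k\le t+1$, and the bound follows.

For (ii), take $\theta(x)=|x_1|^p/p$ with $p>2+2/\epsilon$. Then $\xi_k>0$ and $r(\xi_{k-1}-\xi_k)=\xi_k^{p-1}$. By the mean value theorem,

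$$\xi_k^{2-p}-\xi_{k-1}^{2-p}\le(p-2)\xi_k^{1-p}(\xi_{k-1}-\xi_k)=\frac{p-2}r.$$

Therefore

$$\xi_{k-1}-\xi_k\ge\frac1r\Big(1+\frac{(p-2)k}r\Big)^{-1-1/(p-2)},$$

which proves (ii). □

The second result shows that varying $\gamma$ in the schemes of [15] cannot replace the term $\bar e^{k+1}$. The example is a planar linear one, like that of Gu and Yang [6] for the unrelaxed PPA.

**Theorem 6.2.** *Let $r,\beta>0$ and $t\ge1$. Consider the problem $\min\{0\mid\varepsilon x=0,\ x\in\Re\}$ with $\beta\varepsilon^2=r/(t+1)$. Run (2.3), (2.4) or (2.5) without the term $\bar e^{k+1}$, using prescribed real factors $\gamma_0,\dots,\gamma_{t-1}$ in place of $\gamma$. Then there is a starting point $v^0\ne v^*$ such that*

$$\|v^t-\tilde v^t\|_Q^2\ge\frac{\|v^0-v^*\|_Q^2}{3(t+1)}.$$

*Proof.* Put $\kappa=1/(t+1)$. Here $Q\succ0$ and $v^*=0$. In the variables $(x,\zeta)$, an iteration is

$$x^{k+1}=(1-\kappa)x^k+\frac\varepsilon r\zeta^k,\qquad\zeta^{k+1}=\zeta^k-\gamma_k\beta\varepsilon x^{k+1}.$$

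The second step is a shear. Hence the iteration has determinant $1-\kappa$ for every value of $\gamma_k$.

In the same variables, the map $v^t\mapsto v^t-\tilde v^t$ has the matrix

$$\begin{pmatrix}\kappa&-\varepsilon/r\\\beta\varepsilon(1-\kappa)&\kappa\end{pmatrix},$$

whose determinant is $\kappa$. The linear map $v^0\mapsto v^t-\tilde v^t$ thus has determinant $\kappa(1-\kappa)^t\ge\frac1{3(t+1)}$. For any inner product on $\Re^2$, the squared operator norm is at least the absolute value of the determinant. Using the inner product defined by $Q$ completes the proof. □

## 7 Conclusions

For problems with a saddle point, a positive semidefinite proximal matrix and well-posed subproblems, one additional term in the multiplier update improves the squared-residual rate of the four relaxed methods of [15] from $\mathcal O(1/t)$ to $\mathcal O(1/t^2)$. On each fixed problem the rate is $o(1/t^2)$. The primal steps are unchanged, and the iterates $v^k$ still converge. The exponent is optimal among dual corrections, and it equals the optimal exponent of general fixed-point methods that may correct all variables.

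We have not optimized the restriction $a\ge5$ or the constant in (5.1), which is larger than that of full anchoring [12, 14]. The analysis does not cover the indefinite proximal terms of [7]. The best constant attainable by dual corrections, and the practical performance of (1.6), remain to be determined.

## References

[1] S. Banert, M. Upadhyaya and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[2] R. I. Boţ and D.-K. Nguyen, *Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$*, SIAM J. Numer. Anal., 61 (2023), pp. 2813–2843.

[3] X. J. Cai, G. Y. Gu, B. S. He and X. M. Yuan, *A proximal point algorithm revisit on the alternating direction method of multipliers*, Sci. China Math., 56 (2013), pp. 2179–2186.

[4] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

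[5] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

[6] G. Y. Gu and J. F. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim., 30 (2020), pp. 1905–1921.

[7] B. S. He, F. Ma and X. M. Yuan, *Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems*, IMA J. Numer. Anal., 40 (2020), pp. 1188–1216.

[8] B. S. He and X. M. Yuan, *On the acceleration of augmented Lagrangian method for linearly constrained optimization*, Optimization Online, 2010.

[9] B. S. He and X. M. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM J. Imaging Sci., 5 (2012), pp. 119–149.

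[10] B. S. He and X. M. Yuan, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numer. Math., 130 (2015), pp. 567–577.

[11] B. S. He, X. M. Yuan and W. X. Zhang, *A customized proximal point algorithm for convex minimization with linear constraints*, Comput. Optim. Appl., 56 (2013), pp. 559–572.

[12] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

[13] H. Li and Z. Lin, *Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis*, J. Sci. Comput., 79 (2019), pp. 671–699.

[14] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

[15] F. Ma, *On relaxation of some customized proximal point algorithms for convex minimization: from variational inequality perspective*, Comput. Optim. Appl., 73 (2019), pp. 871–901.

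[16] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proceedings of the 39th International Conference on Machine Learning, 2022.

[17] S. Sabach and M. Teboulle, *Faster Lagrangian-based methods in convex optimization*, SIAM J. Optim., 32 (2022), pp. 204–227.

[18] D. F. Sun, Y. C. Yuan, G. J. Zhang and X. Y. Zhao, *Accelerating preconditioned ADMM via degenerate proximal point mappings*, SIAM J. Optim., 35 (2025), pp. 1165–1193.

[19] Q. Tran-Dinh and Y. Zhu, *Augmented Lagrangian-based decomposition methods with non-ergodic optimal rates*, arXiv:1806.05280.

[20] M. Upadhyaya, *The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$*, arXiv:2604.06423.

[21] J. F. Yang and X. M. Yuan, *Linearized augmented Lagrangian and alternating direction methods for nuclear norm minimization*, Math. Comput., 82 (2013), pp. 301–329.

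[22] N. Zhang, B. Liu and L. Zhang, *Halpern-accelerated majorized ADMM with optimal non-ergodic convergence under degenerate preconditioning*, arXiv:2609.38808.
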